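\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\K}{{\cal K}}
\newcommand{\E}{\mathbb E}

\begin{document}

\begin{center}
{\LARGE Large deviations for weighted power sums of extreme values}

\bigskip
{\small {\it AMS Subject Classification}: 60F10, 62G32.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Oluoch and Viharos estimate a tail index by a weighted sum of the $p$th powers of the logarithms of the $k$ largest among $n$ observations, with weights varying regularly with index $\rho>-1/2$. The normal limit of their estimator does not depend on $p$. We determine the logarithmic asymptotics of its whole upper tail, for every regularly varying distribution and every intermediate sequence $k$. For power weights, the probability of a fixed error has five different forms, according to the relative position of $p$, $\rho+1$ and $1$. The estimator is Bahadur optimal among all consistent functions of the $k$ largest observations if and only if $\rho+1\ge\max(p,1)$. We also find the exact order of the zone in which the normal approximation is valid on the logarithmic scale.
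\end{abstract}

\section{Introduction and results.}
Let $X_{1,n}\le\cdots\le X_{n,n}$ be an ordered sample of $n$ independent observations from a distribution function $F$ with left-continuous quantile function $Q$. For $\gamma>0$ we write $F\in{\cal R}_\gamma$ if $F(1-)=0$ and $1-F$ varies regularly at infinity with index $-1/\gamma$. Fix integers $k=k_n$ with
\begin{equation}
\label{kn}
1\le k<n,\qquad k\to\infty,\qquad L=L_n:=\log(n/k)\to\infty .
\end{equation}
Limits are taken as $n\to\infty$ unless we say otherwise. Let $J\ge0$ be continuous on $(0,1)$ and regularly varying at zero with index $\rho>-1/2$, and put
\[
\beta=\rho+1,\qquad \sigma^2=\frac{2\beta}{2\beta-1}.
\]
For $p>0$ the weighted power sum of the extreme values is
\[
S_n(p)=\sum_{i=1}^kd_{n+1-i,n}\log^pX_{n+1-i,n},\qquad
d_{n+1-i,n}=n\int_{(i-1)/n}^{i/n}J(s)ds .
\]
With $\alpha_n=\beta^{-1}kJ(k/n)L^p$ and $\mu_n=n\int_0^{k/n}J(s)\log^pQ(1-s)ds$, define
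\[
\widehat\gamma_n=\left(\frac{S_n(p)}{\alpha_n}\right)^{1/p},\qquad
\gamma_n=\left(\frac{\mu_n}{\alpha_n}\right)^{1/p},\qquad
D_n=L\left(\frac{\widehat\gamma_n}{\gamma_n}-1\right).
\]

The limit distributions of extreme sums were described by Cs\"org\H o et al.~\cite{CsHM}, and those of their weighted versions by Viharos \cite{V93}. Building on this work, Oluoch and Viharos \cite{OV} introduced $\widehat\gamma_n$. Under mild further conditions on $J$ and $k$ they proved that $\gamma_n\to\gamma$ and
\begin{equation}
\label{clt}
\sqrt k\,D_n/\sigma\stackrel{\mathcal D}{\longrightarrow}N(0,1)\qquad\text{for every }F\in{\cal R}_\gamma .
\end{equation}
Neither the norming nor the limit in \eqref{clt} involves $p$. We ask how far into the tail the power stays invisible, and which pairs $(p,\rho)$ make a large error least likely.

Earlier deviation results in tail index estimation mostly concern scale invariant estimators. Cheng \cite{Cheng} showed for continuous $F$ that Hill's estimator exceeds $z\gamma$, $z>1$, with probability $\exp\{-k(z-1-\log z+o(1))\}$. Viharos \cite{V08} treated a class containing the kernel and weighted least squares estimators. Recently, G\"osgens et al.~\cite{GPZ} removed Cheng's continuity assumption and covered moderate deviations that dominate a measure of the distance of $F$ from a Pareto tail. They proved an optimality property of Hill's estimator among scale invariant estimators, and noted that without invariance the probability of underestimating $\gamma$ can decay faster than exponentially in $k$. Moderate deviations of ordinary L-statistics were obtained by linearization in Gao and Zhao \cite{GZ}. For sums of independent variables with stretched exponential tails, the passage from normal behavior to a single big jump goes back to Nagaev \cite{Nagaev}, and Brosset et al.~\cite{BKLP} gave a variational formula at the transition. In $S_n(p)$ the weights are attached to the ranks, and we shall see that this produces regimes which are neither of these two.

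Let $w_i=d_{n+1-i,n}/\sum_{j\le k}d_{n+1-j,n}$ be the normalized weights. Set
\[
\K=\{y\in\mathbb R^k:\ y_1\ge\cdots\ge y_k\ge0\},\qquad |y|=y_1+\cdots+y_k .
\]
If $\rho\ge0$, define for $u\ge0$
\[
I(u)=\sup_{0\le\theta<1}\{\theta u-\Lambda(\theta)\},\qquad
\Lambda(\theta)=\sum_{m=2}^\infty\left(\frac1{m-1}+\frac1{m\rho+1}\right)\frac{\theta^m}m .
\]
If $\rho<0$, put $I(u)=u^2/(2\sigma^2)$. Finally, for $x>0$ let
\[
\Psi_n(x)=\min\Big\{kI(u)+|y|:\ u\ge0,\ y\in\K,\ \sum_{i=1}^kw_i(L+u+y_i)^p\ge(L+x)^p\Big\}.
\]
Here $kI(u)$ is the cost of a joint fluctuation of the $k$ extremes, and $y_i$ is the cost of multiplying the $i$th largest observation by $e^{\gamma y_i}$. Our main theorem says that these two costs account for the whole upper tail.

\begin{theorem}
\label{thm1}
Let $F\in{\cal R}_\gamma$, $p>0$, $\rho>-1/2$, and assume \eqref{kn}. Then for every sequence $x_n$ with $\sqrt k\,x_n\to\infty$,
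\[
-\log P\{D_n>x_n\}\sim\Psi_n(x_n).
\]
\end{theorem}

The right side does not depend on $F$. There is no continuity or second order condition on $F$, no condition on $k$ beyond \eqref{kn}, and no upper bound on $x_n$.

In the corollaries we evaluate $\Psi_n$ for the power weights
\begin{equation}
\label{power}
J(s)=s^\rho,\qquad 0<s<1 .
\end{equation}
We write $\vee$ and $\wedge$ for maximum and minimum. In one region of the parameters the power is invisible at all scales.

\begin{corollary}
\label{cor1}
Assume \eqref{power} and the conditions of Theorem {\rm\ref{thm1}}. If $\beta\ge p\vee1$, then $-\log P\{D_n>x_n\}\sim kI(x_n)$ whenever $\sqrt k\,x_n\to\infty$.
\end{corollary}

To describe errors of fixed size, put $v_i=i^\beta-(i-1)^\beta$. For $\beta<p<1$ let $U=\sum_{i=1}^\infty v_i^{1/(1-p)}<\infty$. For $p<\beta<1$ let $\chi=(1-\beta)/(\beta-p)$ and
\[
H(z)=
\begin{cases}
\chi\left(\dfrac{z^p-1}{p\chi}\right)^{1/\beta}&\text{if}\quad 1<z^p\le1+p\chi,\\[8pt]
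(1+\chi)(1+p\chi)^{-1/p}z-1&\text{if}\quad z^p>1+p\chi .
\end{cases}
\]
For $z>1$ define
\begin{equation}
\label{R}
R_k(z)=
\begin{cases}
(z-1)\,k&\text{if}\quad\beta\ge p\vee1,\\
H(z)\,k&\text{if}\quad p<\beta<1,\\
p^{-1/p}(z^p-1)^{1/p}\,k(\log k)^{1-1/p}&\text{if}\quad p=\beta<1,\\
U^{1-1/p}(z^p-1)^{1/p}\,k^{\beta/p}&\text{if}\quad\beta<p<1,\\
(z^p-1)^{1/p}\,k^{\beta/p}&\text{if}\quad\beta<p,\ p\ge1 .
\end{cases}
\end{equation}

\begin{corollary}
\label{cor2}
Assume \eqref{power} and the conditions of Theorem {\rm\ref{thm1}}. Then for every $z>1$,
\[
-\log P\{\widehat\gamma_n>z\gamma\}\sim-\log P\{|\widehat\gamma_n-\gamma|>(z-1)\gamma\}\sim R_k(z)\log\frac nk .
\]
\end{corollary}

The five cases correspond to different cheapest vectors $y$. In the first case all $k$ extremes move together, and in the last only the maximum moves. In between, $L+y_i$ decreases like $i^{-(1-\beta)/(1-p)}$ as long as $y_i>0$. The cost is then shared by a positive fraction of the extremes if $p<\beta$, spread evenly over the scale $\log i$ if $p=\beta$, and carried by an infinite summable sequence of big jumps if $p>\beta$.

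The next bound is obtained by the change of measure argument of Bahadur \cite{Bahadur}.

\begin{proposition}
\label{prop1}
Assume \eqref{kn}. Let $\widetilde\gamma_n$ be a measurable function of the $k$ largest observations that is weakly consistent on $\bigcup_{\gamma>0}{\cal R}_\gamma$. Then for every $F\in{\cal R}_\gamma$ and $z>1$,
\begin{equation}
\label{bahadur}
\limsup_{n\to\infty}\frac{-\log P\{\widetilde\gamma_n>z\gamma\}}{k\log(n/k)}\le z-1 .
\end{equation}
\end{proposition}

\begin{corollary}
\label{cor3}
Assume \eqref{kn} and \eqref{power}. If $\rho+1\ge p\vee1$, then $\widehat\gamma_n$ attains the bound \eqref{bahadur} for all $F\in{\cal R}_\gamma$ and all $z>1$. Otherwise it attains the bound for no $F$ and no $z$.
\end{corollary}

Our last result gives the range of \eqref{clt} on the logarithmic scale. Put $q=p\vee\beta$ and $\omega(v)=v$ for $0<v\le1$. For $v>1$ put
\[
\omega(v)=
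\begin{cases}
\big(v\log^{2p-2}(ev)\big)^{1/(2p-1)}&\text{if}\quad p=\beta<1,\\
v^{1/(2q-1)}&\text{otherwise,}
\end{cases}
\]
and let $b_n^*=k\wedge\big(L\,\omega(k^{2\beta-1}/L)\big)$.

\begin{corollary}
\label{cor4}
Assume \eqref{power} and the conditions of Theorem {\rm\ref{thm1}}, and let $s_n\to\infty$. Then
\[
\frac{-\log P\{\sqrt k\,D_n/\sigma>s_n\}}{s_n^2/2}\to
\begin{cases}
1&\text{if}\quad s_n^2/b_n^*\to0,\\
0&\text{if}\quad s_n^2/b_n^*\to\infty .
\end{cases}
\]
\end{corollary}

\section{Examples}
Tables \ref{t1} and \ref{t2} specialize Corollaries \ref{cor2} and \ref{cor4} to the twelve pairs $(p,\rho)$ used in the simulation study of \cite{OV}. Seven of them are Bahadur optimal.

\begin{table}[ht]
\centering
\caption{The rate $R_k(z)$.}
\label{t1}
\smallskip
\begin{tabular}{c|ccc}
$\rho$&$p=1$&$p=2$&$p=3$\\ \hline
$0$&$(z-1)k$&$(z^2-1)^{1/2}k^{1/2}$&$(z^3-1)^{1/3}k^{1/3}$\\
$0.5$&$(z-1)k$&$(z^2-1)^{1/2}k^{3/4}$&$(z^3-1)^{1/3}k^{1/2}$\\
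$1$&$(z-1)k$&$(z-1)k$&$(z^3-1)^{1/3}k^{2/3}$\\
$2$&$(z-1)k$&$(z-1)k$&$(z-1)k$
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{The threshold $b_n^*$.}
\label{t2}
\smallskip
\begin{tabular}{c|ccc}
$\rho$&$p=1$&$p=2$&$p=3$\\ \hline
$0$&$k$&$k\wedge(kL^2)^{1/3}$&$k\wedge(kL^4)^{1/5}$\\
$0.5$&$k$&$k\wedge(kL)^{2/3}$&$k\wedge(k^2L^4)^{1/5}$\\
$1$&$k$&$k$&$k\wedge(k^3L^4)^{1/5}$\\
$2$&$k$&$k$&$k$
\end{tabular}
\end{table}

For the seven optimal pairs the exponent of the error probability exceeds that of Hill's estimator by a factor of order $\log(n/k)$. For the other five it is of smaller order than Hill's exponent as soon as $k^{1-\beta/p}/L\to\infty$. These comparisons are asymptotic and for fixed $F$. They do not remove the bias $\gamma_n-\gamma$, which is of order $1/L$ even in the strict Pareto model.

For an example with negative $\rho$, take $\rho=-1/4$ and $p=1/2$. Then $H(z)=(2\sqrt z-2)^{4/3}$ for $z\le9/4$, and $H(z)=8z/9-1$ for $z\ge9/4$. The point $z=9/4$ is where the displaced group first contains all $k$ extremes. Here $b_n^*=k/L$ when $k\ge L^2$.

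\section{Proofs}
We usually drop the index $n$, and take $n$ large. The letter $C$ denotes constants independent of $n$, and $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity. Put $\bar p=p\vee1$ and fix $\kappa$ with $1/2<\kappa<\beta\wedge1$. Let
\[
W(s)=\int_0^{(s\wedge1)k/n}J(t)dt\Big/\int_0^{k/n}J(t)dt,\qquad s\ge0,
\]
so that $w_1+\cdots+w_i=W(i/k)$. By Karamata's theorem, the uniform convergence theorem and the Potter bounds (see \cite[Section 1.5]{BGT}), $W'(s)\to\beta s^\rho$ uniformly on $[a,1)$ for each $a>0$, and $W'(s)\le Cs^{\kappa-1}$. Since $|x^\kappa-1|\le|x-1|$ for $x\ge0$, it follows that
\begin{equation}
\label{W}
W(s)\le Cs^\kappa,\qquad|W(s')-W(s)|\le Cs^{\kappa-1}|s'-s|,\qquad w_i\le Ck^{-\kappa}i^{\kappa-1}.
\end{equation}

Let $E_1>\cdots>E_n$ be the ordered values of $n$ independent standard exponential variables. Put $Z_i=E_i-L$ and $Z=(Z_1,\ldots,Z_k)$. With $h(t)=\log Q(1-e^{-t})$ we may assume that $\log X_{n+1-i,n}=h(E_i)$. For $t>-L$ define
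\[
\varphi(t)=\frac Lp\left\{\Big(1+\frac tL\Big)^p-1\right\},\qquad
f(t)=\frac Lp\left\{\Big(\frac{h(L+t)}{h(L)}\Big)^p-1\right\}.
\]
The function $f$ is nondecreasing and left-continuous, and $\int_a^b\ldots df$ will mean the integral over $[a,b)$. Put $\bar f=\int_0^1f(-\log s)dW(s)$ and
\[
T(y)=\sum_{i=1}^kw_if(y_i)-\bar f,\qquad\Phi(y)=\sum_{i=1}^kw_i\varphi(y_i).
\]
Then $S_n(p)/\mu_n=1+pT(Z)/(L+p\bar f)$, and therefore
\begin{equation}
\label{event}
\{D_n>x\}=\{T(Z)>(1+p\bar f/L)\varphi(x)\}.
\end{equation}

\begin{lemma}
\label{lem1}
{\rm(i)} For $\lambda\ge1$ and $t,u\ge0$,
\[
\lambda^{p\wedge1}\varphi(t)\le\varphi(\lambda t)\le\lambda^{\bar p}\varphi(t),\qquad
\lambda I(u)\le I(\lambda u)\le\lambda^2I(u).
\]
Also $I(u)\le u^2/(2\sigma^2)$, and the ratio of the two sides tends to $1$ as $u\downarrow0$. If $\rho\ge0$, then $I$ is $1$-Lipschitz and $I(u)\sim u$ as $u\to\infty$.

{\rm(ii)} Both $f(t)$ and $\varphi(t)$ tend to $t$ locally uniformly on $\mathbb R$, and are at most $C(1+t)^{\bar p}$ for $t\ge0$. Moreover, $f(t)/\varphi(t)\to1$ uniformly in $t\ge1$, and $\bar f\to1/\beta$.

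{\rm(iii)} For fixed $A$, both $f(a+t)$ and $\varphi(a+t)$ equal $a+\varphi(t)+o(1+\varphi(t))$, uniformly in $|a|\le A$ and $t\ge0$.

{\rm(iv)} If $\tau=\tau_n\to\infty$, then $f(a+t)-f(a)=(1+o(1))\varphi(t)+O(\tau^{2\bar p})$, uniformly in $-1\le a\le\tau$ and $t\ge0$.
\end{lemma}

\begin{proof}
(i) We have $\varphi(\lambda t)=\lambda\int_0^t(1+\lambda s/L)^{p-1}ds$, and $(1+\lambda s/L)/(1+s/L)$ lies in $[1,\lambda]$. This gives the bounds for $\varphi$. For $I$ only $\rho\ge0$ needs an argument. The inequality $\lambda I(u)\le I(\lambda u)$ follows from convexity. The coefficients of $\Lambda$ are positive and $\Lambda''(0)=\sigma^2$. Hence $\Lambda(\theta)\ge\lambda^2\Lambda(\theta/\lambda)$ and $\Lambda(\theta)\ge\sigma^2\theta^2/2$, which give the two upper bounds. Taking $\theta=u/\sigma^2$ gives the behavior at zero. The last two claims hold because the slopes $\theta$ fill $[0,1)$.

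(ii) By the uniform convergence theorem, $h(s+t)-h(s)\to\gamma t$ as $s\to\infty$, locally uniformly in $t$. Adding increments over intervals of length between $1$ and $2$, we get $h(L)\sim\gamma L$, and $h(L+t)-h(L)\sim\gamma t$ uniformly in $t\ge1$. The claims on $f$ now follow from (i) and the identity
\[
f(t)=\varphi\big(L\{h(L+t)-h(L)\}/h(L)\big).
\]
By dominated convergence, $\bar f\to\int_0^1(-\log s)\beta s^\rho ds=1/\beta$.

(iii) For $t\le K$ use local uniform convergence. For $t>K$, with $K$ large, (i) and (ii) bound the error by $(CA/K+o(1))\varphi(t)$. Let $K\to\infty$.

(iv) For $t\le\tau^2$ all terms are $O(\tau^{2\bar p})$. For $t>\tau^2$ we have $f(a+t)\sim\varphi(t)$ uniformly, and $f(a)=O(\tau^{\bar p})$.
\end{proof}

We use two standard tools. First, a binomial variable $N$ satisfies
\begin{equation}
\label{bin}
P\{N\ge j\}\le(e\,\E N/j)^j,\qquad P\{N\le j\}\le\exp(j-\E N/2).
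\end{equation}
The second is a local form of the G\"artner--Ellis theorem (see \cite{PS}). Suppose that $b\to\infty$ and $b^{-1}\log\E e^{b\theta V_n}\to\Lambda_0(\theta)$ for $|\theta|<\theta_0\le\infty$. Suppose also that $\Lambda_0$ is differentiable and $\Lambda_0'$ is an increasing bijection of $[0,\theta_0)$ onto $[0,\infty)$. Then $V_n\to0$ in probability, and
\begin{equation}
\label{GE}
b^{-1}\log P\{V_n>v\}\to-\sup_{0\le\theta<\theta_0}\{\theta v-\Lambda_0(\theta)\},\qquad v>0 .
\end{equation}

The next lemma separates the two costs in $\Psi_n$. Its error terms are nonrandom.

\begin{lemma}
\label{lem2}
Let $b=b_n\to\infty$ and $r=\sqrt{b/k}$. Assume either that $r\to0$, or that $r\to r_0\in(0,\infty)$ and $\rho\ge0$. Put $\bar I(v)=\lim I(rv)/r^2$. Then there are a random variable $B$, a random vector $Y\in\K$ and an event $\Omega$ with $P(\Omega^c)\le e^{-2b}$ such that the following hold.

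{\rm(a)} $B/r\to0$ in probability, and $b^{-1}\log P\{B>vr\}\to-\bar I(v)$ for every $v>0$ with $\bar I(v)<2$.

{\rm(b)} $P(\Omega\cap\{|Y|>c\}\mid B)\le e^{-c+o(b)}$, uniformly in $0\le c\le b$.

{\rm(c)} On $\Omega$ we have $T(Z)\le B+(1+o(1))\Phi(Y)+o(r)$.

{\rm(d)} On $\Omega$ we have $T(Z+y)\ge B+(1-o(1))\Phi(y)-o(r)$, uniformly in $y\in\K$ with $|y|\le b$.
\end{lemma}

\begin{proof}
A sum of fewer than $j=o(b)$ independent standard exponential variables exceeds $c\in[0,b]$ with probability at most
\begin{equation}
\label{gamma}
(b/j)^je^{-(1-j/b)c}\le e^{-c+o(b)},
\end{equation}
by Markov's inequality. This will give (b) in both cases.

\medskip
{\it Case 1}: $r\to0$. Put $t_0=\log(k/b)=-2\log r$, $\tau=2t_0$ and $j=\lceil b/\sqrt{t_0}\,\rceil$. Define
\[
Z_i^\circ=Z_i\wedge\tau,\qquad Y=Z-Z^\circ,\qquad B=T(Z^\circ).
\]
Let $N(t)=\#\{i\le n:Z_i>t\}$, a binomial variable with mean $ke^{-t}$, and let $\Delta(t)=N(t)/k-e^{-t}$. By lack of memory, $e^t\Delta(t)$ is a martingale in $t$. Doob's inequality and the Chernoff bound give
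\[
P\Big\{\sup_{-1\le t\le l}e^t|\Delta(t)|>a\Big\}\le2\exp\left(-\frac{ke^{-l}a^2}{2+a}\right).
\]
For an integer $0\le l\le t_0+1$ take $a=8(l+1)re^{l/2}$. Then $a\le14(l+1)$, and the bound is at most $2e^{-4(l+1)b}$. Let $\Omega$ be the event that none of these exceedances occurs and that $N(\tau)<j$. By \eqref{bin},
\[
P\{N(\tau)\ge j\}\le(e\sqrt{t_0}\,e^{-t_0})^j\le e^{-3b}.
\]
Hence $P(\Omega^c)\le2e^{-3b}$. On $\Omega$ we have
\begin{equation}
\label{Delta}
|\Delta(t)|\le14r(t+2)e^{-t/2},\qquad-1\le t\le t_0,
\end{equation}
and in particular $Z_k>-1$.

The truncated sample $(Z_i\wedge\tau)_{i\le n}$ determines $B$ and $\Omega$. Given this sample, on $\Omega$ the variable $|Y|$ is distributed as a sum of $N(\tau)<j$ independent standard exponential variables. So (b) follows from \eqref{gamma}.

To prove (a), note that $\sum_{i\le k}w_i1\{Z_i>t\}=W(N(t)/k)$. By Fubini's theorem,
\[
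B=\int_{(-L,\tau)}\{W(N(t)/k)-W(e^{-t})\}df(t)-\int_\tau^\infty W(e^{-t})df(t).
\]
Fix $0<\eta<1<A$ and work on $\Omega$. We use \eqref{W}, \eqref{Delta} and Lemma \ref{lem1}(ii) on five ranges of $t$.
\begin{itemize}
\item For $t<-\eta$ both values of $W$ equal $1$, so the integrand vanishes.
\item On $[-\eta,\eta)$ the integrand is $O(r)$, and the $df$-measure of this interval tends to $2\eta$.
\item On $[\eta,A)$ the integrand equals $\beta e^{-\rho t}\Delta(t)+o(r)$ uniformly, by the mean value theorem.
\item The range $[A,t_0)$ contributes at most
\[
Cr\int_A^\infty(t+2)e^{-(\kappa-1/2)t}df(t)\le\delta_Ar
\]
in absolute value, where $\delta_A$ is independent of $n$ and $\delta_A\to0$ as $A\to\infty$.
\item Since $N(t_0)/k\le Cr^2t_0$, the range $t\ge t_0$ contributes $O(r^{2\kappa}t_0^{\kappa+\bar p})=o(r)$ to both integrals.
\end{itemize}
As $\eta$ is arbitrary, on $\Omega$ we obtain
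\begin{equation}
\label{lin}
|B-B_A|\le(\delta_A+o(1))r,\qquad\text{where}\quad B_A=\int_0^A\beta e^{-\rho t}\Delta(t)df(t).
\end{equation}
The variable $kB_A$ is a sum of $n$ independent, identically distributed, centered and uniformly bounded variables. The measure $df$ converges weakly to Lebesgue measure on $[0,A)$, so the variance of $kB_A$ is $k(\sigma_A^2+o(1))$, where
\[
\sigma_A^2=\beta^2\int_0^A\!\!\int_0^Ae^{-\rho(s+t)-s\vee t}ds\,dt\to\sigma^2\qquad(A\to\infty).
\]
Since $b/r=kr$ and $r\to0$, Taylor's formula gives
\[
b^{-1}\log\E e^{b\theta B_A/r}\to\sigma_A^2\theta^2/2,\qquad\theta\in\mathbb R .
\]
By \eqref{GE}, $B_A/r$ tends to zero in probability and has the rate $v^2/(2\sigma_A^2)$. Combine this with \eqref{lin} and $P(\Omega^c)\le2e^{-3b}$, and let $A\to\infty$. This proves (a), because here $\bar I(v)=v^2/(2\sigma^2)$.

Suppose next that $y\in\K$ and $y_i=0$ for $i>b$. We have $W(b/k)\tau^{2\bar p}=o(r)$, so Lemma \ref{lem1}(iv) shows that on $\Omega$
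\begin{equation}
\label{add}
T(Z^\circ+y)=B+(1+o(1))\Phi(y)+o(r).
\end{equation}
The choice $y=Y$ gives (c). For (d), we have $y_i\le b/i\le1$ when $i>b$. Setting these coordinates to zero lowers $\Phi(y)$ by at most
\[
Cbk^{-\kappa}\sum_{i>b}i^{\kappa-2}=O(r^{2\kappa})=o(r).
\]
Now (d) follows from \eqref{add}, since $T$ is nondecreasing in each coordinate.

\medskip
{\it Case 2}: $r\to r_0$ and $\rho\ge0$. Let $A=A_n\to\infty$ so slowly that $A<L$, that Lemma \ref{lem1}(iii) remains valid, and that $W(s)/s^\beta\to1$ uniformly on $[A^{-1/2},1]$. Put $j=\lceil kA^{-1/2}\rceil$, $Z_i^\circ=Z_i\wedge Z_j$, $Y=Z-Z^\circ$ and
\[
B=\sum_{i=1}^kw_iZ_i^\circ-\frac1\beta,\qquad\Omega=\{Z_k>-A,\ Z_j\le A\}.
\]
By \eqref{bin},
\[
P(\Omega^c)\le\exp(k-ke^A/2)+(e\sqrt A\,e^{-A})^j\le e^{-2b}.
\]
On $\Omega$, Lemma \ref{lem1}(iii) gives \eqref{add} for all $y\in\K$. This proves (c) and (d).

By R\'enyi's representation, the spacings $e_l=l(E_l-E_{l+1})$, with $E_{n+1}=0$, are independent standard exponential variables. With $c_l=kW(l/k)/l$ we have
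\[
|Y|=\sum_{l<j}e_l,\qquad B=\frac1k\sum_{l=j}^nc_le_l-L-\frac1\beta .
\]
Thus $|Y|$ and $B$ are independent, and (b) follows from \eqref{gamma}. Since $\rho\ge0$, we have $\max_{l\ge j}c_l\to1$. Passing from sums to integrals, we get $\E B\to0$ and
\[
\frac1k\sum_{l=j}^nc_l^m\to\int_0^1s^{m\rho}ds+\int_1^\infty s^{-m}ds=\frac1{m\rho+1}+\frac1{m-1},\qquad m\ge2 .
\]
Hence, by dominated convergence, for $|\theta|<1$
\[
\frac1k\log\E e^{k\theta B}=\theta\,\E B+\sum_{m\ge2}\frac{\theta^m}{mk}\sum_{l=j}^nc_l^m\to\Lambda(\theta).
\]
As $\Lambda'(1-)=\infty$, statement (a) follows from \eqref{GE}.
\end{proof}

Writing $u+y$ for the vector with coordinates $u+y_i$, put
\[
M(b)=\max\{\Phi(u+y):\ u\ge0,\ y\in\K,\ kI(u)+|y|\le b\},\qquad b>0 .
\]
Multiplying admissible pairs $(u,y)$ by $\sqrt\lambda$ or by $1/\lambda$, we see from Lemma \ref{lem1}(i) that
\begin{equation}
\label{scale}
\lambda^{(p\wedge1)/2}M(b)\le M(\lambda b)\le\lambda^{\bar p}M(b),\qquad\lambda\ge1 .
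\end{equation}

The combination of a quadratic cost with an $\ell_1$ cost is familiar from Talagrand's inequality for the exponential measure \cite{Tal}. Translations were used for the matching lower bounds by Augeri \cite{Augeri}. Here we translate the ordered sample. Its density is $n!\exp(-\sum x_i)$ on the cone $x_1>\cdots>x_n>0$, and adding $(y,0,\ldots,0)$ maps this cone into itself. Therefore
\begin{equation}
\label{shift}
P\{T(Z)>t\}\ge e^{-|y|}P\{T(Z+y)>t\},\qquad y\in\K,\ t\in\mathbb R .
\end{equation}

A large $u$ can be absorbed into $y$. Given $\eta>0$, choose $A$ so that $u\le(1+\eta)I(u)$ for $u\ge A$. Then $y'=(u-A)^++y$ satisfies
\begin{equation}
\label{absorb}
y'\in\K,\qquad|y'|\le(1+\eta)(kI(u)+|y|),\qquad y_i'\ge u+y_i-A .
\end{equation}

\begin{lemma}
\label{lem3}
Let $b=b_n\to\infty$ and $0<\varepsilon<1$. Then for all large $n$,
\[
P\{T(Z)>(1+\varepsilon)M(b)\}\le e^{-(1-\varepsilon)b},\qquad
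P\{T(Z)>(1-\varepsilon)M(b)\}\ge e^{-(1+\varepsilon)b}.
\]
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that $r=\sqrt{b/k}$ has a limit $r_0\in[0,\infty]$.

Suppose first that Lemma \ref{lem2} applies. The admissible values of $u$ are $O(r)$, hence bounded. From $\varphi(u+t)=\varphi(u)+\int_0^t(1+(u+s)/L)^{p-1}ds$ we get $\varphi(u+t)=(1+O(1/L))(u+\varphi(t))$, uniformly in $t\ge0$. Thus
\begin{equation}
\label{Mstar}
M(b)\sim M^*:=\max\{u+\Phi(y):\ kI(u)+|y|\le b\}\ge\sqrt2\,\sigma r .
\end{equation}
By (c), $T(Z)\le(1+o(1))M^*$ on $\Omega\cap\{kI(B^+)+|Y|\le b\}$. For any positive integer $K$, the rest of $\Omega$ is covered by the events
\[
\Omega\cap\{kI(B^+)\ge lb/K,\ |Y|>(K-l-1)b/K\},\qquad l=0,\ldots,K .
\]
By (a) and (b), each of them has probability at most $e^{-(1-1/K)b+o(b)}$. Taking $K>1/\varepsilon$ proves the first inequality.

For the second, let $(u,y)$ attain $M^*$. We may assume that $u/r\to v$, so that $kI(u)/b\to\bar I(v)\le1$. By (a), for every $\eta>0$ the event $\Omega\cap\{B>(v-\eta)r\}$ has probability at least $e^{-kI(u)-o(b)}$. On this event $T(Z+y)\ge(1-o(1))M^*-\eta r$ by (d). Take $\eta$ small and apply \eqref{shift}.

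In the remaining cases $k/b$ is bounded and $M(b)\to\infty$. Indeed, if $r_0=\infty$, then $M(b)\ge\varphi(b/k)\to\infty$. If $0<r_0<\infty$ and $\rho<0$, then with $j=\lceil\delta k\rceil$ we have $M(b)\ge W(j/k)\varphi(b/j)\to r_0^2\delta^\rho$, and $\delta>0$ can be arbitrarily small.

Put $\eta=\varepsilon/2$. Choose a constant $A>0$ so large that $ke^{-A}\le\eta^2b$ and \eqref{absorb} holds, and let $Y_i=(Z_i-A)^+$. Bounding $|Y|$ by the sum over the whole sample, we get
\[
\E e^{(1-\eta)|Y|}\le\left(1+\frac{ke^{-A}}{n\eta}\right)^n\le e^{\eta b}.
\]
So $P\{|Y|>b\}\le e^{-(1-\varepsilon)b}$. If $|Y|\le b$, then Lemma \ref{lem1}(iii) gives
\[
T(Z)\le T(A+Y)\le(1+o(1))M(b)+O(1).
\]
This proves the first inequality. Finally, let $(u,y)$ attain $M(b)$ and take $y'$ from \eqref{absorb}. The event $\{Z_k>-1\}$ has probability tending to one. On it $T(Z+y')\ge(1-o(1))M(b)-O(1)$, again by Lemma \ref{lem1}(iii). The second inequality follows from \eqref{shift}.
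\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The constraint in $\Psi_n(x)$ can be written as $\Phi(u+y)\ge\varphi(x)$. By \eqref{scale}, $M$ is a continuous increasing bijection of $(0,\infty)$. Hence $b=\Psi_n(x_n)$ satisfies $M(b)=\varphi(x_n)$.

Suppose that $b$ is bounded along a subsequence. There the admissible pairs satisfy $u=O(k^{-1/2})$ and $y_i\le b/i$, so \eqref{W} gives
\[
\varphi(x_n)=M(b)\le C\Big(k^{-1/2}+k^{-\kappa}\sum_{i\ge1}i^{\kappa-2}\Big)=O(k^{-1/2}).
\]
This contradicts $\sqrt k\,x_n\to\infty$. Thus $b\to\infty$.

By \eqref{event}, $\{D_n>x_n\}=\{T(Z)>t_n\}$ with $t_n\sim M(b)$. Fix $\lambda>1$. By \eqref{scale}, for small $\varepsilon>0$ and large $n$,
\[
(1+\varepsilon)M(b/\lambda)\le t_n\le(1-\varepsilon)M(\lambda b).
\]
Lemma \ref{lem3} now yields
\[
(1-\varepsilon)b/\lambda\le-\log P\{D_n>x_n\}\le(1+\varepsilon)\lambda b .
\]
Let $\varepsilon\downarrow0$ and then $\lambda\downarrow1$.
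\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Consider the norm $\|a\|=(\sum w_i|a_i|^{\bar p})^{1/\bar p}$. Let $\mathbf 1_j\in\K$ consist of $j$ ones followed by zeros. Then $\|\mathbf 1_j\|=(j/k)^{\beta/\bar p}\le j/k$. Every $y\in\K$ equals $\sum_j(y_j-y_{j+1})\mathbf 1_j$, where $y_{k+1}=0$, and so $\|y\|\le|y|/k$. By Jensen's inequality, an admissible pair in $\Psi_n(x)$ satisfies
\[
L+x\le\|L+u+y\|\le L+u+|y|/k .
\]
Since $I$ is increasing and $1$-Lipschitz, $kI(x)\le kI(u)+|y|$. The pair $(x,0)$ gives equality. Thus $\Psi_n(x)=kI(x)$ for all $x>0$, and Theorem \ref{thm1} applies.
\end{proof}

Under \eqref{power} we have $w_i=k^{-\beta}v_i$. Put
\[
g(c)=\max\Big\{\sum_{i=1}^kv_i\big((1+y_i)^p-1\big):\ y\in\K,\ |y|\le c\Big\}.
\]
This function is continuous and strictly increasing, and
\begin{equation}
\label{G}
G(b):=\max\{\Phi(y):y\in\K,\ |y|\le b\}=\frac L{pk^\beta}\,g(b/L).
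\end{equation}
Let $\psi(c)=c$ for $c\le1$. For $c>1$ let $\psi(c)=c^p\log^{1-p}(ec)$ if $p=\beta<1$, and $\psi(c)=c^q$ otherwise.

\begin{lemma}
\label{lem4}
Let $\beta<p\vee1$.

{\rm(i)} $g(c)\asymp k^{\beta-1}c+\psi(c)$, uniformly in $0<c\le k$.

{\rm(ii)} If $g(c_n)/k^\beta\to z^p-1$ for some $z>1$, then $c_n\sim R_k(z)$.
\end{lemma}

\begin{proof}
Let first $p\ge1$, so that $p>\beta$. We maximize a convex function over a simplex with vertices $0$ and $(c/j)\mathbf 1_j$, $1\le j\le k$. Hence
\[
g(c)=\max_{j\le k}j^\beta\{(1+c/j)^p-1\}\asymp\max_{j\le k}(j^{\beta-1}c+j^{\beta-p}c^p)\asymp k^{\beta-1}c+c+c^p,
\]
which is (i). With $\vartheta=g(c_n)/k^\beta$, the first equality gives
\[
c_n=\min_{j\le k}j\{(1+\vartheta(k/j)^\beta)^{1/p}-1\}.
\]
The term $j=1$ is asymptotic to $\vartheta^{1/p}k^{\beta/p}=o(k)$. Each term is at least a positive constant times $j$, so the minimizing $j$ is $o(k)$. Its term is then asymptotic to $\vartheta^{1/p}k^{\beta/p}j^{1-\beta/p}\ge\vartheta^{1/p}k^{\beta/p}$. This proves (ii).

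Let now $p<1$, so that $\beta<1$ and $1=v_1>v_2>\cdots$. Put
\[
a=\frac{1-\beta}{1-p},\qquad\xi=\beta^{1/(1-p)},\qquad\xi_i=v_i^{1/(1-p)}\sim\xi i^{-a}\quad(i\to\infty).
\]
For $\lambda>1$ the number $y_i=(\lambda\xi_i-1)^+$ maximizes $v_i(1+t)^p-p\lambda^{p-1}t$ over $t\ge0$. These numbers decrease in $i$, so they attain $g(c)$ for $c=|y|$. Every $c>0$ arises in this way. If $j\le k$ is the number of positive coordinates, then
\begin{equation}
\label{param}
c=\lambda\sum_{i\le j}\xi_i-j,\qquad g(c)=\lambda^p\sum_{i\le j}\xi_i-j^\beta .
\end{equation}
For bounded $c$ we have $g(c)\asymp c$, because $(1+c)^p-1\le g(c)\le pc$. Let $c=c_n\to\infty$. Then $\lambda\to\infty$ and $j\sim\nu\wedge k$, where $\nu=(\lambda\xi)^{1/a}$. There are three cases.

If $p>\beta$, then $a>1$, so $j=o(\lambda)$ and $j^\beta=o(\lambda^p)$. Hence $c\sim U\lambda$ and
\[
g(c)\sim U\lambda^p\sim U^{1-p}c^p .
\]

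If $p=\beta$, then $a=1$. Hence $c\sim\xi\lambda\log j$ and $g(c)\sim\xi\lambda^p\log j$. Since $\log j\sim\log(c\wedge k)$, we get
\[
g(c)\sim p\,c^p\log^{1-p}(c\wedge k).
\]

If $p<\beta$, then $a<1$. We have $1-a=\beta-ap$, $1/(1-a)=1+\chi$ and $\beta/(1-a)=1+p\chi$. So \eqref{param} gives
\[
c\sim j\{(1+\chi)(\nu/j)^a-1\},\qquad g(c)\sim j^\beta\{(1+p\chi)(\nu/j)^{ap}-1\}.
\]
Eliminating $\nu$, we obtain
\[
g(c)\sim
\begin{cases}
p\chi(c/\chi)^\beta&\text{if}\quad c\le\chi k,\\[2pt]
k^\beta\Big\{(1+p\chi)\Big(\dfrac{1+c/k}{1+\chi}\Big)^p-1\Big\}&\text{if}\quad c>\chi k .
\end{cases}
\]

In all three cases $g(c)\asymp\psi(c)$ for $c\le k$. In this range $k^{\beta-1}c\le c\wedge c^\beta\le\psi(c)$, and (i) follows. Solving the three relations for $c$ when $g(c)\sim(z^p-1)k^\beta$ gives the three middle lines of \eqref{R}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Karamata's theorem and Lemma \ref{lem1}(ii) give $\gamma_n\to\gamma$. Thus $\{\widehat\gamma_n>z\gamma\}=\{D_n>x_n\}$ with $x_n\sim(z-1)L$ and $\varphi(x_n)\sim L(z^p-1)/p$. If $\beta\ge p\vee1$, the one-sided statement follows from Corollary \ref{cor1} and $I(x_n)\sim x_n$.

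Otherwise put $b=\Psi_n(x_n)$. Then $G(b)\le M(b)=\varphi(x_n)$. On the other hand, \eqref{absorb} and Lemma \ref{lem1}(iii) give, for every $\eta>0$,
\[
G((1+\eta)b)\ge(1-o(1))\varphi(x_n).
\]
By \eqref{G} and Lemma \ref{lem4}(ii), these inequalities imply $b\sim LR_k(z)$. Now apply Theorem \ref{thm1}.

It remains to show that the lower tail is negligible. Let $0<z_1<z_2<1$. Since $\widehat\gamma_n\ge(1+o(1))h(E_k)/L$, the inequality $\widehat\gamma_n\le z_1\gamma$ implies $E_k\le z_2L$ for large $n$. By \eqref{bin},
\[
-\log P\{E_k\le z_2L\}\ge ke^{(1-z_2)L}/2-k .
\]
This is of larger order than $kL$, whereas $R_k(z)=O(k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
Fix $\lambda>z$ and $\eta>0$. The variables $e^{h(\lambda E_i)}$ are the order statistics of a sample from a distribution in ${\cal R}_{\lambda\gamma}$, whose quantile at $1-s$ is $Q(1-s^\lambda)$. Let $A_n$ be the set of $x\in\K$ such that
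\[
\widetilde\gamma_n(e^{h(x_1)},\ldots,e^{h(x_k)})>z\gamma\qquad\text{and}\qquad|x|\le(1+\eta)\lambda kL .
\]
By R\'enyi's representation, $(E_1+\cdots+E_k)/(kL)\to1$ in probability. Together with consistency, this gives $P\{\lambda(E_1,\ldots,E_k)\in A_n\}\to1$. The density of $\lambda(E_1,\ldots,E_k)$ on $\K$ is
\[
\pi_\lambda(x)=\frac{n!}{(n-k)!}\lambda^{-k}e^{-|x|/\lambda}(1-e^{-x_k/\lambda})^{n-k}.
\]
Since $\lambda>1$, we have $\pi_1(x)\ge e^{-(1-1/\lambda)|x|}\pi_\lambda(x)$. Integrating over $A_n$, we obtain
\[
P\{\widetilde\gamma_n>z\gamma\}\ge(1-o(1))e^{-(1+\eta)(\lambda-1)kL}.
\]
Let $\eta\downarrow0$ and $\lambda\downarrow z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
By Corollary \ref{cor2}, $\widehat\gamma_n$ is consistent, and it attains the bound in the first case of \eqref{R}. In the last three cases $R_k(z)=o(k)$. In the second case $H(z)<z-1$. Indeed, on the first branch $H(z)\le(z^p-1)/p<z-1$, because $\beta<1$ and $p<1$. On the second branch it suffices to note that $(1+p\chi)^{1/p}>1+\chi$.
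\end{proof}

\begin{proof}[Proof of Corollary \ref{cor4}]
Put $x_n=\sigma s_n/\sqrt k$. If $\beta\ge p\vee1$, then $b_n^*=k$ for large $n$, and the statement follows from Corollary \ref{cor1} and Lemma \ref{lem1}(i).

Let $\beta<p\vee1$, and put $V=k^{2\beta-1}/L$ and $\zeta(c)=\psi(c)^2/c$. Then $\zeta(\omega(V))\asymp V$. Also $\zeta(\lambda c)\ge\lambda^\delta\zeta(c)$ for $\lambda\ge1$, where $\delta=1\wedge(2q-1)>0$. For $b\le k$ and $r=\sqrt{b/k}$, equation \eqref{G} and Lemma \ref{lem4}(i) give
\begin{equation}
\label{ratio}
\frac{G(b)^2}{r^2}\asymp\frac bk+\frac{\zeta(b/L)}{\zeta(\omega(V))}.
\end{equation}

Suppose that $s_n^2/b_n^*\to0$, and take $b=s_n^2/2$. Then $r\to0$, and $G(b)=o(r)$ by \eqref{ratio}. From \eqref{Mstar} and Lemma \ref{lem1}(i) we get
\[
M(b)\sim\sqrt2\,\sigma r=x_n\sim\varphi(x_n)=M(\Psi_n(x_n)).
\]
By \eqref{scale}, $\Psi_n(x_n)\sim s_n^2/2$.

Suppose that $s_n^2/b_n^*\to\infty$. Passing to subsequences, we may assume that $x_n$ either tends to infinity or is bounded. In the first case the choice $u=0$, $y=x_n\mathbf 1_k$ gives $\Psi_n(x_n)\le kx_n=o(s_n^2)$. In the second case $s_n^2=O(k)$, so $b_n^*=L\omega(V)$ for large $n$. Take $b=\varepsilon s_n^2$, with $\varepsilon>0$ so small that $b\le k$. Then $G(b)/r\to\infty$ by \eqref{ratio}, while $\varphi(x_n)=O(r)$. Hence $\Psi_n(x_n)\le\varepsilon s_n^2$ for large $n$, and again $\Psi_n(x_n)=o(s_n^2)$. Both limits now follow from Theorem \ref{thm1}.
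\end{proof}

\end{document}
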